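\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Dp}{\mathcal D_p}
\newcommand{\Pp}{\mathcal P_p}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Kernel Regression with Unbounded Conditional Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Guo and Zhou bounded the error of regularized least squares in a reproducing kernel Hilbert space (RKHS) when the conditional variance of the output is only in $L^p$. We determine how far their bound can be improved by any estimator. For every bounded kernel, input distribution, sample size and $1\le p\le\infty$, we identify the minimax risk over the unit ball of the RKHS within absolute constant factors. For $p<\infty$ the eigenvalues of the kernel do not determine this risk. It is governed by a dimension that compares the $L^2$ and $L^{2p/(p+1)}$ norms on the RKHS, and the noise in the lower bound comes from Maurey's factorization theorem. An estimator that knows neither the input distribution nor the variance function attains the minimax risk up to a constant factor and an additive term of order $(\log N)/N$. For the Gaussian kernel with Gaussian inputs on the line, we compute the exact minimax exponent and the exact exponent of optimally tuned regularized least squares. The second is strictly smaller for every bandwidth and every finite $p$.
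\end{abstract}

\section{Introduction and the Variance Condition}

Let $(\HK,\|\cdot\|_K)$ be the RKHS of a kernel $K$ on an input space $\mathcal X$, and let $D=\{(x_i,y_i)\}_{i=1}^N$ be an independent sample from a probability measure $\rho$ on $\mathcal X\times\RR$. The standard estimator of the regression function $f_\rho(x)=E[y|x]$ is regularized least squares, or kernel ridge regression,
\begin{equation}\label{rls}
f_{D,\lambda}=\arg\min_{f\in\HK}\Big\{\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.
\end{equation}
Under the usual assumptions, the eigenvalues of the integral operator of $K$ determine the minimax rate, and (\ref{rls}) attains that rate \citep{CDV,SHS,BM}. These assumptions control the noise uniformly over the input space.

In their study of distributed learning, \citet{LGZ} dropped this uniformity. They asked only that the conditional variance $\sigma_\rho^2(x)=\mathrm{Var}(y|x)$ lie in $L^p$ of the input distribution. For $p=1$ this means that the noise has finite variance. Let $\mathcal N(\lambda)$ be the effective dimension, and suppose that $K(x,x)$, $\|f_\rho\|_K$ and $\|\sigma_\rho^2\|_p$ are at most $1$. When $N\lambda\ge\max\{1,\mathcal N(\lambda)\}$, the theorem in their Section 2.2 gives
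\begin{equation}\label{lgz}
\big(E\|f_{D,\lambda}-f_\rho\|_\rho\big)^2\le C\Big(\lambda+\frac{\mathcal N(\lambda)^{1-1/p}\lambda^{-1/p}}{N}\Big).
\end{equation}
The lower bounds with which they compare this estimate concern $p=\infty$. For finite $p$ the bound is weaker, and the loss could come from the problem, from the algorithm, or from the analysis.

In this paper we find the part of the loss that is due to the problem, for each individual kernel and input distribution. It follows that (\ref{lgz}) is the best possible bound in terms of polynomially decaying eigenvalues alone. For a given kernel it can be far from the truth, and part of the gap may be impossible to close with (\ref{rls}). We show that this happens for the Gaussian kernel with Gaussian inputs, where (\ref{rls}) misses the minimax risk by a power of $N$ for every value of $\lambda$.

\section{Main Results}

Throughout, $K$ is a measurable kernel with $K(x,x)\le1$ and separable $\HK$. This covers normalized Mercer kernels on compact metric spaces, but compactness is not needed. We write $\|\cdot\|_t$ for the norm of $L^t(\rho_X)$, where $\rho_X$ is the input distribution, and $\|\cdot\|_\rho=\|\cdot\|_2$. The Euclidean norm is $|\cdot|$.

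Put $K_x=K(\cdot,x)$ and $L_Kf=\int f(x)K_x\,d\rho_X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_k\in\HK$ orthonormal in $L^2(\rho_X)$. The functions $\sqrt{\lambda_k}e_k$ are orthonormal in $\HK$, so for $f\in\HK$ and $x\in\mathcal X$,
\begin{equation}\label{spectral}
\|f\|_\rho^2=\sum_k\langle f,e_k\rangle_\rho^2,\qquad
\|f\|_K^2\ge\sum_k\frac{\langle f,e_k\rangle_\rho^2}{\lambda_k},\qquad
\sum_k\lambda_ke_k(x)^2\le1 .
\end{equation}
We set $\mathcal N(\lambda)=\sum_k\lambda_k/(\lambda_k+\lambda)$ and $n(\lambda)=\#\{k:\lambda_k>\lambda\}$.

Fix $K$, $\rho_X$ and $1\le p\le\infty$. Let $\Pp$ be the set of measures $\rho$ with marginal $\rho_X$ such that $\|f_\rho\|_K\le1$ and $\|\sigma_\rho^2\|_p\le1$. The minimax risk is
$$
\mathcal R_N=\inf_{\hat f}\sup_{\rho\in\Pp}E\|\hat f-f_\rho\|_\rho^2,
$$
where $\hat f$ ranges over all estimators based on $D$. Define $q\in[1,\infty]$ and $s\in[1,2]$ by
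$$
\frac1p+\frac1q=1,\qquad \frac1s=\frac12+\frac1{2p}.
$$
Then $s$ and $2q$ are conjugate exponents.

\subsection{Minimax Error Bounds for a General Kernel}

For a finite family $f_1,\dots,f_m\in\HK$ and $a\in\RR^m$, write $f_a=\sum_ia_if_i$. Call the family \emph{admissible} if $\|f_a\|_s\le|a|$ for all $a$. For $\lambda>0$ define
\begin{equation}\label{dim}
\Dp(\lambda)=\sup\Big\{\sum_{i=1}^m\big(\|f_i\|_\rho^2-\lambda\|f_i\|_K^2\big):\ m\ge1,\ (f_1,\dots,f_m)\text{ admissible}\Big\}.
\end{equation}
This is a nonnegative, nonincreasing function of $\lambda$. Our first main result, proved in Section \ref{sec:minimax}, says that it replaces the effective dimension under the $L^p$ variance condition.

\begin{theorem}\label{main}
For every $K$, $\rho_X$, $1\le p\le\infty$ and $N\ge1$,
$$
\frac1{24}\Phi_N\le\mathcal R_N\le2\Phi_N,\qquad\text{where}\quad
\Phi_N=\inf_{\lambda>0}\Big\{\lambda+\frac{\Dp(\lambda)}N\Big\}.
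$$
The lower bound holds on a subset of $\Pp$ in which the noise is Gaussian with a single variance function, known to the estimator. On that subset every estimator also satisfies $\sup_\rho E\|\hat f-f_\rho\|_\rho\ge10^{-3}\sqrt{\Phi_N}$.
\end{theorem}

As a consequence we can say exactly what the eigenvalues reveal about the risk. Let $d_p(\lambda)$ be the $\ell^q$ norm of the vector $(\lambda_k^{-1/p})_{k\le n(\lambda)}$.

\begin{corollary}\label{range}
Let $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_k\lambda_k\le1$. Every pair $(K,\rho_X)$ with these eigenvalues satisfies
$$
\tfrac12n(2\lambda)\le\Dp(\lambda)\le3d_p(\lambda),\qquad\lambda>0 .
$$
One such pair has $\Dp(\lambda)\le2n(\lambda)$ for all $\lambda$, and another has $\Dp(\lambda)\ge\frac12d_p(2\lambda)$ for all $\lambda$.
\end{corollary}

\begin{remark}
If $\lambda_k\asymp k^{-1/\beta}$ with $0<\beta<1$, the two extreme minimax risks have orders $N^{-1/(1+\beta)}$ and $N^{-1/(1+\beta+(1-\beta)/p)}$. The second is the minimum over $\lambda$ of the right side of (\ref{lgz}), so the factor $\mathcal N(\lambda)^{1-1/p}\lambda^{-1/p}$ cannot be improved from the eigenvalues alone. The rate that \citet{LGZ} deduce for $f_\rho\in\HK$ uses $\lambda=N^{-1/(1+\beta)}$ and is slower for every finite $p$.
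\end{remark}

\begin{remark}
For $r\ge1/2$, the source set $\{L_K^rg:\|g\|_\rho\le1\}$ is the unit ball for the kernel $\sum_k\lambda_k^{2r}e_k(x)e_k(x')$, which is bounded by $1$. Theorem \ref{main} therefore applies to it. Other fixed bounds on $\|f_\rho\|_K$ and $\|\sigma_\rho^2\|_p$ change only the constants, as one sees by rescaling $y$.
\end{remark}

The estimator behind the upper bound in Theorem \ref{main} depends on $\rho_X$. The next one does not. For $v\in\RR^N$ put $[v]_t=(\frac1N\sum_i|v_i|^t)^{1/t}$ and $[v]_\infty=\max_i|v_i|$. Write $f(\mathbf x)=(f(x_i))_{i=1}^N$ and $\mathbf y=(y_i)_{i=1}^N$. For an $N\times N$ matrix $W$ with columns $W_j$, let
$$
J(W)=\sup_{\|f\|_K\le1}\big[(I-W)f(\mathbf x)\big]_2^2+\big[(|W_j|^2)_{j=1}^N\big]_q .
$$
The first term equals $\frac1N\|(I-W)\mathbf K^{1/2}\|^2$, where $\mathbf K$ is the kernel matrix. Define
\begin{equation}\label{alg}
\widehat W=\arg\min_WJ(W),\qquad
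\hat f_D=\arg\min_{\|f\|_K\le1}\big[f(\mathbf x)-\widehat W\mathbf y\big]_2,
\end{equation}
taking the minimizer of least Frobenius norm and of least RKHS norm, respectively. Both steps are finite dimensional convex programs.

\begin{theorem}\label{agnostic}
There is an absolute constant $C$ such that for every $K$, $\rho_X$, $p$ and $N$,
$$
\sup_{\rho\in\Pp}E\|\hat f_D-f_\rho\|_\rho^2\le C\Big(\mathcal R_N+\frac{\log(2N)}N\Big).
$$
\end{theorem}

\subsection{Exact Rates of Convergence for the Gaussian Kernel}

Our second main result compares $\mathcal R_N$ with the risk of (\ref{rls}) in a classical example. Fix $b>0$. For $v>0$ and $0<u\le1$ put
$$
\tau_v=\frac1{\sqrt{1+8bv}},\qquad\Theta(v,u)=\frac{\artanh(u\tau_v)}{\artanh\tau_v},
$$
and for $1\le p<\infty$ define
$$
\gamma_*=1-\Theta\Big(\frac p{p+1},\frac1{p+1}\Big),\qquad
\gamma=\frac1{1+\Theta(1,1/p)} .
$$
The following theorem is proved in Section \ref{sec:gauss}.

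\begin{theorem}\label{gauss}
Let $K(x,x')=e^{-b(x-x')^2}$ on $\RR$, let $\rho_X$ be the standard normal distribution, and let $1\le p<\infty$. As $N\to\infty$, the following statements hold.
\begin{description}
\item{(a)} $\mathcal R_N=N^{-\gamma_*+o(1)}$, and the estimator (\ref{alg}) attains this rate.
\item{(b)} The quantities
$$
\inf_{\lambda>0}\sup_{\rho\in\Pp}E\|f_{D,\lambda}-f_\rho\|_\rho^2
\qquad\text{and}\qquad
\sup_{\rho\in\Pp}\inf_{\lambda>0}E\|f_{D,\lambda}-f_\rho\|_\rho^2
$$
are both $N^{-\gamma+o(1)}$.
\item{(c)} $\frac p{p+1}\le\gamma<\gamma_*<1$, and the first inequality is strict when $p>1$.
\end{description}
\end{theorem}

\begin{remark}
Here $\mathcal N(\lambda)\asymp\log(1/\lambda)$ as $\lambda\to0$, so the right side of (\ref{lgz}) has the best exponent $p/(p+1)$. By Part (c), for $1<p<\infty$ the problem, the algorithm and the analysis each cost a power of $N$. For $p=1$, regularized least squares has the exponent $\gamma=1/2$ at every bandwidth, which is what (\ref{lgz}) gives with no assumption on the eigenvalues. The minimax exponent is
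$$
\gamma_*=1-\frac{\artanh(\tau/2)}{\artanh\tau},\qquad\tau=(1+4b)^{-1/2},
$$
and it tends to the parametric value $1$ as $b\to0$.
\end{remark}

\section{Comparisons and Discussion}

The optimal rates of \citet{CDV}, \citet{SHS}, \citet{BM} and \citet{FS} assume bounded outputs or a Bernstein condition that is uniform in $x$. \citet{MMMG} proved that (\ref{rls}) remains minimax optimal with heavy-tailed noise, provided a conditional moment of order at least three is uniformly bounded. Theorem \ref{gauss} shows that optimality can fail when the uniformity is removed, even if the noise is Gaussian at every input. The minimax results of \citet{LN} for heavy-tailed noise also assume a uniformly bounded conditional variance.

For least squares over general classes, \citet{HW} showed by an example that dependence between errors and inputs can slow convergence, and \citet{KP} studied heteroscedastic heavy-tailed errors. \citet{MVZ} proved that a bounded conditional second moment is necessary for distribution-free guarantees in linear regression. Theorem \ref{main} describes what remains possible without such a bound once the kernel and the input distribution are specified.

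Two general minimax results are closest to Theorem \ref{main}. \citet{PWX} characterize the minimax risk over an ellipsoid with random design and a prescribed noise covariance. Their formula is a supremum over prior covariances of an expectation over the design. \citet{JN} consider a fixed design and a convex set of noise covariances, and prove that a linear estimator found by convex programming is minimax up to a logarithmic factor. The matrix $\widehat W$ in (\ref{alg}) follows their principle. In (\ref{dim}) both the variance function and the random sample have been eliminated, at the cost of absolute constants only. This is what makes Corollary \ref{range} and Theorem \ref{gauss}(a) short calculations. To our knowledge, the characterization and the two Gaussian exponents are new.

Our tools are classical. At $\lambda=0$, (\ref{dim}) is the squared $2$-summing norm of the identity from $(\HK,\|\cdot\|_s)$ to $L^2(\rho_X)$. With $m=1$ it is a modulus of continuity in the spirit of \citet{Donoho}. The change of density is due to \citet{Maurey}, and the Bayesian step is the van Trees inequality \citep{GL}. For $p=1$, the estimator in Theorem \ref{main} is related to bounded influence regression \citep{KW}. The leave-one-out representation of the variance in Section \ref{sec:gauss} is standard; see \citet{MR}.

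The eigenfunction assumption of \citet{ZDW} bounds moments of order higher than two. \citet{BS} observed that such moments can grow without bound for the Gaussian kernel with Gaussian inputs. By (\ref{christoffel}) below, a uniform bound on $\|e_k\|_{2q}$ gives $\Dp(\lambda)=O(n(\lambda))$. The definition (\ref{dim}), however, involves a moment of order \emph{lower} than two. For instance, $\|f\|_\rho\le C\|f\|_s$ on $\HK$ already implies $\Dp\le C^2\mathcal D_\infty$.

Three questions are left open. The estimator (\ref{alg}) uses $p$ and the radius of the ball, and we do not treat adaptation to them. We do not know whether the term $\log(2N)/N$ in Theorem \ref{agnostic} is needed. Finally, $\lambda$ in Theorem \ref{gauss}(b) may depend on $\rho$ and $N$, but not on the sample.

\section{Change of Density and Duality}

If $\|\sigma^2\|_p\le1$ and $f$ vanishes where $\sigma$ does, then H\"older's inequality gives
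\begin{equation}\label{holder}
\|f\|_s\le\|f/\sigma\|_\rho,
\end{equation}
with the convention $0/0=0$. A converse is supplied by the factorization theorem of \citet{Maurey}; see also \citet[Section 7.1]{AK}. It states the following for $1\le p<\infty$. If a linear map $U:\RR^m\to L^s(\rho_X)$ satisfies
\begin{equation}\label{maurey}
\Big\|\Big(\sum_j(Ua_j)^2\Big)^{1/2}\Big\|_s\le M\Big(\sum_j|a_j|^2\Big)^{1/2}
\end{equation}
for all finite sequences $(a_j)$ in $\RR^m$, then there is $v\ge0$ with $\|v\|_p\le1$ such that $\int(Ua)^2/v\,d\rho_X\le M^2|a|^2$ for all $a$.

\begin{lemma}\label{density}
For every admissible family there is a function $\sigma>0$ with $\|\sigma^2\|_p\le1$ such that $\|f_a/\sigma\|_\rho^2\le2|a|^2$ for all $a$. Consequently,
\begin{equation}\label{christoffel}
\Dp(\lambda)\le2\Big\|\sum_{k\le n(\lambda)}e_k^2\Big\|_q\le\frac2\lambda .
\end{equation}
\end{lemma}

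\begin{proof}
For $p=\infty$ take $\sigma=1$. For $p<\infty$, let $\xi_j$ be independent standard normal variables. Admissibility and $s\le2$ give
$$
E|\xi_1|^s\int\Big(\sum_jf_{a_j}^2\Big)^{s/2}d\rho_X
=E\big\|f_{\sum_j\xi_ja_j}\big\|_s^s\le\Big(\sum_j|a_j|^2\Big)^{s/2}.
$$
Since $(E|\xi_1|^s)^{1/s}\ge\sqrt{2/\pi}$, the map $Ua=f_a$ satisfies (\ref{maurey}) with $M^2=\pi/2$. Take $\sigma^2=\frac\pi4v+1-\frac\pi4$.

By (\ref{spectral}), the sum in (\ref{dim}) is at most
$$
\sum_{k\le n(\lambda)}\sum_i\langle f_i,e_k\rangle_\rho^2
=\sum_{k\le n(\lambda)}\sup_{|a|=1}\langle f_a/\sigma,\sigma e_k\rangle_\rho^2
\le2\int\sigma^2\sum_{k\le n(\lambda)}e_k^2\,d\rho_X .
$$
H\"older's inequality and the last part of (\ref{spectral}) give (\ref{christoffel}).
\end{proof}

The next lemma replaces the leading eigenfunctions by test functions that extract almost the same coefficients from each $f\in\HK$. Their size is measured by $\Dp(\lambda)$, which can be much smaller than the middle term of (\ref{christoffel}).

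\begin{lemma}\label{dual}
Let $\lambda>0$, $n=n(\lambda)$ and $\Pi f=(\langle f,e_k\rangle_\rho)_{k\le n}$. There is a measurable $T:\mathcal X\to\RR^n$ such that
$$
\big\||T|^2\big\|_q\le\Dp(\lambda),\qquad
\Big|\Pi f-\int fT\,d\rho_X\Big|\le\sqrt\lambda\,\|f\|_K\quad\text{for all }f\in\HK .
$$
\end{lemma}

\begin{proof}
We may assume $n\ge1$. For a linear map $G:\RR^n\to\HK$, let $g=(g_1,\dots,g_n)$ be the images of the standard basis, viewed as an $\RR^n$-valued function. Let $\|G\|_{\rm nuc}$ be the nuclear norm. We first show that
\begin{equation}\label{trace}
\Tr(\Pi G)\le\sqrt\lambda\,\|G\|_{\rm nuc}+\sqrt{\Dp(\lambda)}\,\big\||g|\big\|_s .
\end{equation}
If $g=0$ almost everywhere, the left side is zero. Otherwise normalize $\||g|\|_s=1$. For $\epsilon>0$, equip the range $\mathcal F$ of $G$ with the Hilbert norm
$$
\|f\|_*^2=\int_{\{|g|>0\}}f^2|g|^{s-2}d\rho_X+\epsilon\|f\|_K^2 .
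$$
The function $\sigma^2=|g|^{2-s}1_{\{|g|>0\}}$ has $\|\sigma^2\|_p=1$, so $\|f\|_s\le\|f\|_*$ on $\mathcal F$ by (\ref{holder}).

Choose a $\|\cdot\|_*$-orthonormal basis $(f_i)$ of $\mathcal F$ that diagonalizes the quadratic form $\|f\|_\rho^2-\lambda\|f\|_K^2$, with diagonal entries $c_i$. The $f_i$ with $c_i>0$ form an admissible family, so $\sum_ic_i^+\le\Dp(\lambda)$. Put $Vf=((c_i^+)^{1/2}\langle f,f_i\rangle_*)_i$. Then
$$
|\Pi f|^2\le\|f\|_\rho^2\le\lambda\|f\|_K^2+|Vf|^2,\qquad f\in\mathcal F .
$$
Thus $(\sqrt\lambda f,Vf)\mapsto\Pi f$ is a contraction on a subspace of $\HK\oplus\RR^{\dim\mathcal F}$. Extend it by zero on the orthogonal complement. This gives contractions $C_1,C_2$ with $\Pi f=\sqrt\lambda C_1f+C_2Vf$ on $\mathcal F$. We have $\Tr(C_1G)\le\|G\|_{\rm nuc}$. Taking Hilbert--Schmidt norms relative to $\|\cdot\|_*$, we also have
$$
\Tr(C_2VG)\le\|V\|_{HS}\|G\|_{HS}\le\sqrt{\Dp(\lambda)}\Big(1+\epsilon\sum_k\|g_k\|_K^2\Big)^{1/2}.
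$$
Letting $\epsilon\to0$ proves (\ref{trace}).

Now consider all pairs $(G,h)$ with $h\in L^s(\rho_X;\RR^n)$, with the seminorm $\sqrt\lambda\|G\|_{\rm nuc}+\sqrt{\Dp(\lambda)}\||h|\|_s$. By (\ref{trace}), this seminorm dominates the functional $(G,g)\mapsto\Tr(\Pi G)$ on the subspace where $h=g$. Extend the functional by the Hahn--Banach theorem. The dual of $L^s$ is $L^{2q}$, so
$$
\Tr(\Pi G)=\Lambda_1(G)+\int g\cdot T\,d\rho_X,\qquad
|\Lambda_1(G)|\le\sqrt\lambda\|G\|_{\rm nuc},\quad
\big\||T|\big\|_{2q}\le\sqrt{\Dp(\lambda)} .
$$
Apply this to $Gu=(a\cdot u)f$, which has nuclear norm $|a|\|f\|_K$, and maximize over $|a|=1$.
\end{proof}

We also need a standard comparison of $\|\cdot\|_\rho$ with the empirical norm $\|h\|_D=[h(\mathbf x)]_2$. Its derivation is recalled in the Appendix.

\begin{lemma}\label{conc}
There is an absolute constant $c_0$ such that if $\lambda\ge c_0\log(2N)/N$, then with probability at least $1-N^{-2}$,
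\begin{equation}\label{normeq}
\big|\|h\|_D^2-\|h\|_\rho^2\big|\le\tfrac12\big(\|h\|_\rho^2+\lambda\|h\|_K^2\big)\qquad\text{for all }h\in\HK .
\end{equation}
\end{lemma}

\section{Deriving the Rates for the Gaussian Kernel}\label{sec:gauss}

In this section eigenpairs are indexed from $k=0$. Constants may depend on $b$, $p$ and fixed auxiliary parameters, but not on $N$ or $k$.

Let $\mu_v$ be the centered normal distribution with variance $v$, so that $\rho_X=\mu_1$. Let $\psi_k$ be the Hermite functions, orthonormal in $L^2(\RR)$. They satisfy $|\psi_k|\le1$ \citep{Indritz}. The normalized eigenpairs of $K$ with respect to $\mu_v$ are \citep[Section 4.3.1]{RW}
\begin{equation}\label{eig}
\lambda_{v,k}=(1-\zeta_v)\zeta_v^k,\qquad\zeta_v=\frac{1-\tau_v}{1+\tau_v},\qquad
e_{v,k}(x)=\Big(\frac\pi{\tau_v}\Big)^{1/4}e^{x^2/(4v)}\psi_k\Big(\frac x{\sqrt{2v\tau_v}}\Big).
\end{equation}
For each $v$, the functions $\sqrt{\lambda_{v,k}}e_{v,k}$ form an orthonormal basis of $\HK$. Mehler's formula gives, for $0\le z<1$,
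\begin{equation}\label{mehler}
\sum_kz^ke_{v,k}(x)^2=\frac1{\sqrt{\tau_v(1-z^2)}}\exp\Big\{\frac{x^2}{2v}\Big(1-\frac{1-z}{\tau_v(1+z)}\Big)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{gauss}(a)]
For $0<v<1$ put $\eta=(1-v)\tau_v$ and $G=\frac{1+\eta}{1-\eta}=\zeta_v^{-\Theta(v,1-v)}$. Note that $1<G<1/\zeta_v$. Integrating (\ref{mehler}) against $\mu_1$ gives
$$
\sum_kz^k\|e_{v,k}\|_\rho^2=\sqrt{\frac v{1-\eta}}\,(1-z)^{-1/2}(1-Gz)^{-1/2},\qquad0\le z<1/G .
$$
The Taylor coefficients of $(1-z)^{-1/2}(1-Gz)^{-1/2}$ lie between those of $(1-Gz)^{-1/2}$ and $(1-Gz)^{-1}$. Hence
\begin{equation}\label{growth}
c\,G^k/\sqrt{k+1}\le\|e_{v,k}\|_\rho^2\le CG^k .
\end{equation}

For the lower bound let $\frac p{p+1}<v<1$. Then $d\mu_1/d\mu_v\in L^p(\rho_X)$. By (\ref{holder}), with $\sigma^2$ proportional to this density, the single function $f=c'e_{v,k}$ is admissible for some $c'>0$ independent of $k$. Therefore
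$$
\Phi_N\ge\inf_{\lambda>0}\Big\{\lambda+\frac{(\|f\|_\rho^2-\lambda\|f\|_K^2)^+}N\Big\}
=\frac{\|f\|_\rho^2}{\max\{N,\|f\|_K^2\}} .
$$
Choose $k$ with $\zeta_v^k\asymp1/N$. Then $\|f\|_K^2\asymp N$, and (\ref{growth}) gives $\Phi_N\ge N^{-1+\Theta(v,1-v)-o(1)}$. Letting $v\downarrow\frac p{p+1}$ yields $\Phi_N\ge N^{-\gamma_*-o(1)}$.

For the upper bound let $v=\frac p{p+1}$. The coefficients in the expansion $f=\sum_kc_k(f)e_{v,k}$ are $c_k(f)=\int fT_k\,d\rho_X$, where
$$
T_k(x)=e_{v,k}(x)\frac{d\mu_v}{d\mu_1}(x)=Ce^{x^2/(4q)}\psi_k\Big(\frac x{\sqrt{2v\tau_v}}\Big),
$$
because $2-1/v=1/q$. Since $|\psi_k|\le1$ and $\int\psi_k^2=1$, the norms $\|T_k\|_{2q}$ are bounded in $k$. Every admissible family thus satisfies
$$
\sum_ic_k(f_i)^2=\sup_{|a|=1}c_k(f_a)^2\le\|T_k\|_{2q}^2\le C .
$$
Split the bound $\|f\|_\rho\le\sum_k|c_k(f)|\|e_{v,k}\|_\rho$ at an index $n$ and apply the Cauchy--Schwarz inequality to both parts. By (\ref{growth}),
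$$
\|f\|_\rho^2\le C'G^n\sum_{k<n}c_k(f)^2+C'(\zeta_vG)^n\|f\|_K^2 .
$$
Hence $\Dp(C'(\zeta_vG)^n)\le CC'nG^n$. Taking $\zeta_v^n\asymp1/N$ gives $\Phi_N=O(N^{-\gamma_*}\log N)$. Theorems \ref{main} and \ref{agnostic} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}(b)]
We now take $v=1$ and drop that subscript. Put $\alpha=\artanh\tau$ and $\vartheta=\Theta(1,1/p)$, so that $\tanh(\alpha\vartheta)=\tau/p$ and $\gamma=1/(1+\vartheta)$. For $0<\theta\le1$, formula (\ref{mehler}) with $z=\zeta^\theta=e^{-2\alpha\theta}$ gives
\begin{equation}\label{M}
M_\theta(x):=\sum_k\lambda_k^\theta e_k(x)^2=C(\theta)\exp\Big\{\frac{x^2}2\Big(1-\frac{\tanh\alpha\theta}\tau\Big)\Big\},
\end{equation}
where $C(\theta)$ is positive and smooth. Let $B=L_K+\lambda I$ and
$$
\ell(x)=\langle K_x,B^{-1}K_x\rangle_K=\sum_k\frac{\lambda_k}{\lambda_k+\lambda}e_k(x)^2\le\lambda^{-\theta}M_\theta(x).
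$$
Let $A=\lambda I+\frac1N\sum_{j\le N}K_{x_j}\otimes K_{x_j}$, and let $A_-$ be the same operator with the term $j=N$ removed. Then $f_{D,\lambda}=\sum_jy_ju_j$ with $u_j=A^{-1}K_{x_j}/N$, and
\begin{equation}\label{bv}
E\|f_{D,\lambda}-f_\rho\|_\rho^2=E\|\lambda A^{-1}f_\rho\|_\rho^2+\mathcal V,\qquad
\mathcal V=E\sum_j\sigma_\rho^2(x_j)\|u_j\|_\rho^2 .
\end{equation}
Put $w_x=A_-^{-1}K_x$. By symmetry and the Sherman--Morrison formula,
\begin{equation}\label{V}
\mathcal V=N\int\sigma_\rho^2(x)\,E\Big[\frac{\|w_x\|_\rho^2}{(N+w_x(x))^2}\Big]d\rho_X(x).
\end{equation}
If $\|f\|_K\le1$, then $h=\lambda A^{-1}f$ satisfies
\begin{equation}\label{resid}
\|h\|_D^2+\lambda\|h\|_K^2=\lambda^2\langle f,A^{-1}f\rangle_K\le\lambda .
\end{equation}

\emph{Upper bound.} If $p>1$ fix $\theta\in(\vartheta,1]$, and if $p=1$ take $\theta=1$. By (\ref{M}), $M_\theta\in L^q(\rho_X)$. Let $\lambda=N^{-1/(1+\theta)}$ with $N$ large. By (\ref{resid}) and Lemma \ref{conc}, the first term in (\ref{bv}) is at most $2\lambda+N^{-2}$.

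Apply Lemma \ref{conc} to the first $N-1$ inputs. With probability at least $1-(N-1)^{-2}$ we have $A_-\succeq B/4$, and then
$$
\|w_x\|_\rho^2\le4\langle w_x,A_-w_x\rangle_K=4w_x(x)\le16\ell(x).
$$
On the complementary event, $\|w_x\|_\rho\le1/\lambda\le N$. Thus $\mathcal V\le(16\lambda^{-\theta}\|M_\theta\|_q+4)/N$. The risk is $O(N^{-1/(1+\theta)})$ uniformly over $\Pp$, and $\theta$ may be taken arbitrarily close to $\vartheta$.

\emph{Lower bound.} Take Gaussian noise with
$$
\sigma_\rho^2(x)=c\,e^{x^2/(2p)}/(1+x^2),
$$
where $c$ makes $\|\sigma_\rho^2\|_p=1$. Take $f_\rho=\sqrt{\lambda_{k_0}}e_{k_0}$ with $\lambda_{k_0}\asymp N^{-\gamma}$. This measure belongs to $\Pp$ and does not depend on $\lambda$. We show that its risk is at least $N^{-\gamma-o(1)}$ for every sequence $\lambda=\lambda(N)$. It suffices to do so along subsequences on which $\log(1/\lambda)/\log N$ has a limit $\Lambda\in[-\infty,\infty]$.

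\emph{Case 1: $\Lambda\le\gamma$.} Projection onto $e_{k_0}$ gives
$$
\|\lambda A^{-1}f_\rho\|_\rho\ge\sqrt{\lambda_{k_0}}\,\lambda\langle f_\rho,A^{-1}f_\rho\rangle_K
\ge\frac{\sqrt{\lambda_{k_0}}\,\lambda}{\langle f_\rho,Af_\rho\rangle_K}.
$$
The denominator has mean $\lambda_{k_0}+\lambda$. By Jensen's inequality, the risk is at least $\lambda_{k_0}\lambda^2/(\lambda_{k_0}+\lambda)^2=N^{-\gamma-o(1)}$.

\emph{Case 2: $\gamma<\Lambda<\infty$.} We first locate inputs that contribute enough to (\ref{V}). For $t\ge0$ let
$$
F_{\Lambda,t}(\theta)=\theta\Lambda+t\Big(1-\frac{\tanh\alpha\theta}\tau\Big),\qquad
\Psi(\Lambda,t)=\min_{0\le\theta\le1}F_{\Lambda,t}(\theta).
$$
The function $F_{\Lambda,t}$ is strictly convex for $t>0$, and $F_{\Lambda,t}(1)=\Lambda$. Choose $t_*>0$ with $F_{\gamma,t_*}'(\vartheta)=0$. Then
$$
\Psi_*:=\Psi(\gamma,t_*)=\vartheta\gamma+t_*/q,\qquad0<\Psi_*\le\gamma<1 .
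$$
We have $\Psi(\Lambda,0)=0$ and $\Psi(\Lambda,t_*)\ge\Psi_*$. By continuity, $\Psi(\Lambda,t)=\Psi_*$ for some $t\in(0,t_*]$. Write $F=F_{\Lambda,t}$ and let $\theta_0$ be its minimizer. Since $F(1)>\Psi_*$, we have $\theta_0<1$. Hence $\theta_0F'(\theta_0)=0$ and $F'>0$ on $(\theta_0,1)$.

Let $\mathcal I=\{x>0:\ t\log N\le x^2/2\le t\log N+1\}$. For fixed $\theta\in(0,1)$ and uniformly in $x\in\mathcal I$,
\begin{equation}\label{onI}
\lambda^{-\theta}M_\theta(x)=N^{F(\theta)+o(1)},\qquad
\int_{\mathcal I}\sigma_\rho^2\,d\rho_X=N^{-t/q+o(1)} .
\end{equation}
The remaining estimates of this case are also uniform in $x\in\mathcal I$.

Next we bound $\ell(x)$ from below. Fix $\theta\in(\theta_0,1)$ and give the index $k$ the probability $\lambda_k^\theta e_k(x)^2/M_\theta(x)$. By (\ref{M}), the mean and variance of $\log(1/\lambda_k)$ are
$$
-\partial_\theta\log M_\theta(x)=(\Lambda-F'(\theta))\log N+O(1),\qquad
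\partial_\theta^2\log M_\theta(x)=O(\log N).
$$
By Chebyshev's inequality, at least half of the probability is carried by indices with $\lambda_k=N^{-\Lambda+F'(\theta)+o(1)}$. These satisfy $\lambda_k\ge\lambda$ for large $N$. Keeping only them in the series for $\ell(x)$ gives
$$
\ell(x)\ge\tfrac14M_\theta(x)N^{\theta(\Lambda-F'(\theta))-o(1)}=N^{F(\theta)-\theta F'(\theta)-o(1)} .
$$
As $\theta>\theta_0$ is arbitrary, $\ell(x)\ge N^{\Psi_*-o(1)}$.

To transfer this to the sample, put $g=B^{-1}K_x$. Then
$$
\ell(x)^2=\langle g,A_-w_x\rangle_K^2\le\langle g,A_-g\rangle_K\,w_x(x),\qquad E\langle g,A_-g\rangle_K\le\ell(x).
$$
By Markov's inequality, $w_x(x)\ge\ell(x)/2$ with probability at least $1/2$.

The Cauchy--Schwarz and H\"older inequalities in the basis $(e_k)$ give
$$
w_x(x)^2\le M_\theta(x)\|w_x\|_K^{2\theta}\|w_x\|_\rho^{2(1-\theta)} .
$$
Also $\lambda\|w_x\|_K^2\le w_x(x)$. Therefore
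$$
\frac{\|w_x\|_\rho^2}{(N+w_x(x))^2}\ge\Big(\frac{w_x(x)}{N+w_x(x)}\Big)^2\Big(\frac{w_x(x)^\theta}{\lambda^{-\theta}M_\theta(x)}\Big)^{1/(1-\theta)} .
$$
The right side increases with $w_x(x)$. By (\ref{onI}), its expectation is at least $N$ to the power
$$
2(\Psi_*-1)+\frac{\theta\Psi_*-F(\theta)}{1-\theta}-o(1).
$$
Letting $\theta\downarrow\theta_0$ after $N\to\infty$, we see that the expectation in (\ref{V}) is at least $N^{\Psi_*-2-o(1)}$. Since $t\le t_*$, it follows that
$$
\mathcal V\ge N^{\Psi_*-1-t/q-o(1)}\ge N^{\vartheta\gamma-1-o(1)}=N^{-\gamma-o(1)} .
$$

\emph{Case 3: $\Lambda=\infty$.} Here the estimator extrapolates beyond the sample, and we show that $\mathcal V\to\infty$. Fix $c_1>2$ so large that
\begin{equation}\label{c1}
2b(c_1-2)^2-1>\frac{2bc_1^2}{1+4b}.
\end{equation}
Put $c_2=4e^3bc_1^2$, $l=\sqrt{\log N}$, $x_0=c_1l$, $k=\lceil c_2\log N\rceil$ and $\delta=l/(2k)$. Each interval $[2i\delta,(2i+1)\delta]$, $0\le i<k$, has probability at least $\delta/\sqrt{2\pi N}$. So with probability tending to one, each of them contains an input $z_i$, and all inputs lie in $[-2l,2l]$. We work on this event.

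Let $h=\lambda A^{-1}K_{x_0}$. By (\ref{resid}), $\|h\|_K\le1$ and $|h(z_i)|\le\sqrt{N\lambda}$. The reproducing property for derivatives gives
$$
|h^{(k)}(x)|^2\le(2b)^k(2k-1)!!\le(4b)^kk! .
$$
Interpolate $h$ at $z_0,\dots,z_{k-1}$ by a polynomial of degree less than $k$. On $[0,x_0]$ the remainder is at most
$$
(4bx_0^2)^{k/2}/\sqrt{k!}\le(4ebx_0^2/k)^{k/2}\le e^{-k}.
$$
Since $|z_i-z_j|\ge|i-j|\delta$, the absolute values of the Lagrange basis polynomials on this interval sum to at most
$$
\sum_{i<k}\frac{(x_0/\delta)^{k-1}}{i!\,(k-1-i)!}=\frac{(4c_1k)^{k-1}}{(k-1)!}\le(4ec_1)^k=N^{O(1)} .
$$
Because $\Lambda=\infty$, we obtain $|h|\le2N^{-c_2}$ on $[0,x_0]$ for large $N$.

Completing the square shows that $\int_0^{x_0}K_{x_0}^2d\rho_X=N^{-2bc_1^2/(1+4b)+o(1)}$, which is much larger than $N^{-2c_2}$. Hence
$$
\|K_{x_0}-h\|_\rho^2\ge N^{-2bc_1^2/(1+4b)-o(1)} .
$$
On the other hand, $K_{x_0}-h=\sum_jK(x_0,x_j)u_j$, so
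$$
\|K_{x_0}-h\|_\rho^2\le\sum_jK(x_0,x_j)^2\sum_j\|u_j\|_\rho^2\le N^{1-2b(c_1-2)^2}\sum_j\|u_j\|_\rho^2 .
$$
By (\ref{c1}), $\sum_j\|u_j\|_\rho^2\to\infty$ uniformly on our event. Since $\inf_x\sigma_\rho^2(x)>0$, this gives $\mathcal V\to\infty$ and completes Part (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}(c)]
Strict convexity of $\artanh$ on $[0,1)$ gives $\vartheta\le1/p$, with strict inequality for $p>1$. This is the first claim, and $\gamma_*<1$ is clear.

The inequality $\gamma<\gamma_*$ is equivalent to $1/(1-\gamma_*)-1/\vartheta>1$. For $0<u<1$, the ratio $\artanh(uz)/\artanh z$ decreases in $z\in(0,1)$. Indeed, both functions vanish at $0$ and the ratio of their derivatives, $u(1-z^2)/(1-u^2z^2)$, decreases. As $\tau_{p/(p+1)}>\tau$, we get $1-\gamma_*\le\Theta(1,\frac1{p+1})$.

Let $\chi(t)=1/\artanh(1/t)$ for $t>1$. Writing $1/t=\tanh y$, we find $\chi'(t)=\sinh^2y/y^2\ge1$. Hence
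$$
\frac1{1-\gamma_*}-\frac1\vartheta\ge\alpha\Big\{\chi\Big(\frac{p+1}\tau\Big)-\chi\Big(\frac p\tau\Big)\Big\}\ge\frac\alpha\tau>1 ,
$$
as required.
\end{proof}

\section{Proof of Minimax Error Bounds for a General Kernel}\label{sec:minimax}

For $c\in\RR^{n(\lambda)}$ we write $c\cdot e=\sum_{k\le n(\lambda)}c_ke_k$. The function $\Pi f\cdot e$ is the orthogonal projection of $f$ onto the span of these eigenfunctions, both in $L^2(\rho_X)$ and in $\HK$. By (\ref{spectral}),
\begin{equation}\label{tail}
\|f-\Pi f\cdot e\|_\rho^2\le\lambda\|f\|_K^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, take $T$ from Lemma \ref{dual} and set $\hat f=\frac1N\sum_iy_iT(x_i)\cdot e$. Let $\rho\in\Pp$. By (\ref{tail}), Lemma \ref{dual} and $|f_\rho|\le1$,
$$
E\|\hat f-f_\rho\|_\rho^2\le\lambda+\Big|\Pi f_\rho-\int f_\rho T\,d\rho_X\Big|^2+\frac1N\int(f_\rho^2+\sigma_\rho^2)|T|^2d\rho_X
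\le2\lambda+\frac{2\Dp(\lambda)}N .
$$

For the lower bound assume $\Phi_N>0$ and put $\lambda=\Phi_N/2$. The definition of $\Phi_N$ gives $\Dp(\lambda)\ge N\lambda$. Choose an admissible family for which the sum in (\ref{dim}) is at least $0.99N\lambda$. After multiplying the family by a number in $(0,1]$, that sum is still positive, and we may assume
$$
\sum_i\|f_i\|_\rho^2=0.99N\lambda,\qquad\text{and hence}\quad\sum_i\|f_i\|_K^2\le N .
$$
An orthogonal change of basis in $\RR^m$ preserves admissibility and both sums. We may therefore also assume that the $f_i$ are orthogonal in $\HK$.

Take $\sigma$ from Lemma \ref{density}. For $a\in[-1,1]^m$ consider the model
$$
y_j=N^{-1/2}f_a(x_j)+\sigma(x_j)\xi_j,
$$
with standard normal $\xi_j$ independent of each other and of the inputs. Since $\|f_a\|_K^2\le N$, these models belong to $\Pp$.

Give $a$ the prior density $\prod_i\cos^2(\pi a_i/2)$ and let $\hat a=E[a|D]$. The Bayes estimator is $N^{-1/2}f_{\hat a}$, and its squared error is
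$$
Z^2=(\hat a-a)^T\Gamma(\hat a-a),\qquad\Gamma=\big(\langle f_i,f_k\rangle_\rho/N\big)_{i,k},\qquad\Tr\Gamma=0.99\lambda .
$$
The gradient $S$ in $a$ of the logarithm of the joint density of $(a,D)$ has coordinates
$$
S_i=-\pi\tan(\pi a_i/2)+N^{-1/2}\sum_j\xi_jf_i(x_j)/\sigma(x_j).
$$
By Lemma \ref{density}, $E[SS^T]\preceq(\pi^2+2)I$. The prior vanishes on the boundary of the cube, so integration by parts gives $E[(\hat a-a)S^T]=I$. Consequently
$$
\Tr\Gamma=E\big[(\hat a-a)^T\Gamma S\big]\le(EZ^2)^{1/2}\big((\pi^2+2)\Tr\Gamma\big)^{1/2}.
$$
This yields $\mathcal R_N\ge EZ^2\ge0.99\lambda/(\pi^2+2)\ge\Phi_N/24$.

It remains to treat the unsquared error. The $a_i$ are independent, symmetric and bounded by $1$, so $E(a^T\Gamma a)^2\le3(\Tr\Gamma)^2$. Jensen's inequality then gives $EZ^4\le48(\Tr\Gamma)^2\le12\Phi_N^2$. By H\"older's inequality,
$$
EZ\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge\sqrt{\Phi_N}/500 .
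$$
For any estimator $\hat f$ we have $\|N^{-1/2}f_{\hat a}-\hat f\|_\rho\le E[\|N^{-1/2}f_a-\hat f\|_\rho\,|\,D]$. Hence $EZ\le2E\|\hat f-N^{-1/2}f_a\|_\rho$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{range}]
The family $(e_k)_{k\le n(2\lambda)}$ is admissible, and each member contributes at least $1/2$ to (\ref{dim}). This gives the lower bound.

For the upper bound put $n=n(\lambda)$ and $S_k=\sum_{j\le k}e_j^2$. By (\ref{spectral}), $S_k\le1/\lambda_k$. For $q<\infty$, convexity gives
$$
S_n^q\le q\sum_{k\le n}e_k^2S_k^{q-1}\le q\sum_{k\le n}e_k^2\lambda_k^{-q/p}.
$$
Thus $\|S_n\|_q\le q^{1/q}d_p(\lambda)\le\frac32d_p(\lambda)$. For $q=\infty$ we have $S_n\le1/\lambda_n=d_1(\lambda)$. Now apply (\ref{christoffel}).

For the first example take $\mathcal X=\{-1,1\}^{\mathbb N}$ with the uniform measure and $K(x,x')=\sum_k\lambda_kx_kx_k'$. Then $e_k^2=1$, and (\ref{christoffel}) gives $\Dp(\lambda)\le2n(\lambda)$.

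For the second take $\mathcal X=\{0,1,2,\dots\}$ with $\rho_X(\{k\})=\lambda_k$ for $k\ge1$, and $K(j,k)=1_{\{j=k\ge1\}}$. Let $\sigma\ge0$ be supported on $\{1,\dots,n(2\lambda)\}$ with $\|\sigma^2\|_p\le1$. By (\ref{holder}), the functions $\sigma(k)\lambda_k^{-1/2}1_{\{k\}}$ form an admissible family. Hence $\Dp(\lambda)\ge\frac12\sum_k\sigma^2(k)$. By duality of $\ell^p$ and $\ell^q$, the maximum of $\sum_k\sigma^2(k)$ over such $\sigma$ is $d_p(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{agnostic}]
Let $\rho\in\Pp$ and $Q=\max\{1,[\sigma_\rho^2(\mathbf x)]_p\}$. The vector $\hat f_D(\mathbf x)$ is the Euclidean projection of $\widehat W\mathbf y$ onto a closed convex set that contains $f_\rho(\mathbf x)$. So $\|\hat f_D-f_\rho\|_D\le[\widehat W\mathbf y-f_\rho(\mathbf x)]_2$, and for every matrix $W$,
\begin{equation}\label{fixed}
E\big[\|\hat f_D-f_\rho\|_D^2\,\big|\,\mathbf x\big]
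\le\big[(I-\widehat W)f_\rho(\mathbf x)\big]_2^2+\frac1N\sum_j\sigma_\rho^2(x_j)|\widehat W_j|^2
\le QJ(\widehat W)\le QJ(W).
\end{equation}

Fix $\lambda\ge c_0\log(2N)/N$ and put $d=\Dp(\lambda)$. Take $T$ from Lemma \ref{dual} and let $W_{ij}=T(x_j)\cdot e(x_i)/N$. Let $\Omega$ be the event (\ref{normeq}). On $\Omega$,
$$
\|c\cdot e\|_D^2\le2|c|^2,\qquad\|f-\Pi f\cdot e\|_D^2\le2\lambda\quad\text{for }\|f\|_K\le1 .
$$
Define operators from $\HK$ to $\RR^{n(\lambda)}$ by $\Xi_jf=f(x_j)T(x_j)-\int fT\,d\rho_X$, and put $Y=\|\frac1N\sum_j\Xi_j\|_{HS}$. On $\Omega$, Lemma \ref{dual} gives for $\|f\|_K\le1$
$$
[(I-W)f(\mathbf x)]_2\le\sqrt{2\lambda}+\sqrt2(\sqrt\lambda+Y),\qquad|W_j|^2\le2|T(x_j)|^2/N .
$$
Therefore, on $\Omega$,
\begin{equation}\label{J}
J(W)\le16\lambda+4Y^2+2U/N,\qquad U=\big[(|T(x_j)|^2)_{j=1}^N\big]_q .
\end{equation}
As random variables, $Q$ has $L^p$ norm at most $2$ and $U$ has $L^q$ norm at most $d$. Hence $EQ\le2$ and $E[QU]\le2d$.

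We claim that $E[QY^2]\le6d/N$. The $\Xi_j$ are independent and centered. Moreover $E\|\Xi_1\|_{HS}^2\le d$, and $\|\Xi_1\|_{HS}^2$ has $L^q$ norm at most $4d$. In particular $EY^2\le d/N$, which proves the claim for $p=\infty$, where $Q=1$. For $p<\infty$ set
$$
\eta_j=\min\{\sigma_\rho^{2p}(x_j)/N,\ \sigma_\rho^2(x_j)\}.
$$
Separate the indices according to which term attains this minimum. Subadditivity of $t\mapsto t^{1/p}$ and the bound $t^{1/p}\le1+t$ then give $Q\le1+\sum_j\eta_j$. Since $E\eta_1\le1/N$ and $E[\eta_1\|\Xi_1\|_{HS}^2]\le4d$,
$$
E[\eta_1Y^2]=\frac{E[\eta_1\|\Xi_1\|_{HS}^2]+(N-1)E\eta_1\,E\|\Xi_1\|_{HS}^2}{N^2}\le\frac{5d}{N^2}.
$$
Summing over the $N$ indices proves the claim.

By (\ref{fixed}) and (\ref{J}), $E[1_\Omega\|\hat f_D-f_\rho\|_D^2]\le32\lambda+28d/N$. We always have $\|\hat f_D-f_\rho\|_\rho\le\|\hat f_D-f_\rho\|_K\le2$, and on $\Omega$ we have $\|h\|_\rho^2\le2\|h\|_D^2+\lambda\|h\|_K^2$. Thus
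$$
E\|\hat f_D-f_\rho\|_\rho^2\le68\Big(\lambda+\frac{\Dp(\lambda)}N\Big)+\frac4{N^2}.
$$
Because $\Dp$ is nonincreasing, the infimum of the bracket over $\lambda\ge c_0\log(2N)/N$ is at most $\Phi_N+c_0\log(2N)/N$. Theorem \ref{main} completes the proof.
\end{proof}

\section*{Appendix}

We use Bernstein's inequality with intrinsic dimension; see \citet[Chapter 7]{Tropp} for matrices and \citet{Minsker} for the passage to Hilbert spaces. Let $X_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le u$ and $\sum_iEX_i^2\preceq V$, where $V$ is of trace class. For $t\ge\|V\|^{1/2}+u/3$ and an absolute constant $C$,
$$
\mathrm{Prob}\Big\{\Big\|\sum_iX_i\Big\|>t\Big\}\le C\,\frac{\Tr V}{\|V\|}\exp\Big\{-\frac{t^2/2}{\|V\|+ut/3}\Big\}.
$$

\begin{proof}[Proof of Lemma \ref{conc}]
Let $B=L_K+\lambda I$, $u=1/(N\lambda)$ and
$$
X_i=\tfrac1NB^{-1/2}(K_{x_i}\otimes K_{x_i}-L_K)B^{-1/2}.
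$$
The event (\ref{normeq}) is $\|\sum_iX_i\|\le1/2$. Since $\|B^{-1/2}K_x\|_K^2\le1/\lambda$, we have $\|X_i\|\le u$ and $\sum_iEX_i^2\preceq uB^{-1}L_K$. Take $V=u(B^{-1}L_K+P)$, where $P$ is an orthogonal projection of rank one. Then $u\le\|V\|\le2u$ and $\Tr V/\|V\|\le1+1/\lambda$. For large $c_0$ the inequality applies with $t=1/2$. It bounds the probability of failure by $2CNe^{-N\lambda/18}\le N^{-2}$.
\end{proof}

\end{document}
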